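\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf \Large A Short Proof of the Approximation Theorem for Integrable Trajectories of Control Systems with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} A control system governed by a Urysohn integral equation on a compact set is studied. The equation is affine in the control and Lipschitz in the state, with sufficiently small Lipschitz coefficients, and the controls range over a closed ball of $L_2$. N.~Huseyin, A.~Huseyin and Kh.G.~Guseinov proved that its set of $L_2$ trajectories is approximated from inside, in the Hausdorff metric, by the trajectories of an explicit finite family of piecewise-constant controls. A short self-contained proof is given, under a weaker smallness condition. One fixed point estimate yields both the compactness of the set of trajectories and their Lipschitz dependence on the control. It then suffices to round off finitely many continuous controls, which takes a single step.

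\vspace{3mm}

\textbf{Keywords.} Urysohn integral equation, control system, integral constraint, set of trajectories, Hausdorff approximation.

\section{Introduction}

What a control system can achieve is usually described by its attainable sets, and much work has gone into computing them approximately (see, e.g. \cite{kur}). If the trajectories are merely integrable, their values at a given point carry no information. The object to approximate is then the whole set of trajectories, viewed as a subset of a function space.

A limited supply of energy or fuel is modelled by a bound on an integral norm of the control (see, e.g. \cite{kra}). For ordinary differential equations with such a bound, approximations of the attainable sets are constructed in \cite{gus3}, \cite{gus4}. For Urysohn integral equations with continuous trajectories, the set of trajectories and the integral funnel are approximated in \cite{hus3}, \cite{hus2}.

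Square integrable trajectories are the subject of \cite{hus7}, where the set of trajectories is shown to be compact, and of \cite{hhg}. The main result of the latter paper, \cite[Theorem 3.1]{hhg}, says that this set is approximated with any prescribed accuracy by the trajectories of finitely many piecewise-constant controls, whose lengths and directions lie on given grids. Its proof imports existence, boundedness and compactness from \cite{hus7}. It then passes through five intermediate classes of controls: bounded, Lipschitz, uniformly Lipschitz, piecewise-constant, and piecewise-constant with discrete lengths. Along the way it uses uniform integrability, a continuous approximation of the kernel, Steklov averages, and five applications of an integral inequality.

In this paper that theorem is proved from textbook facts alone (see, e.g. \cite{bre}): the contraction principle, dominated convergence, weak sequential compactness of closed balls in $L_2$, and the density of continuous functions in $L_2$. The saving comes from reversing the order of the argument. A finite net of trajectories is chosen first, and only its controls are discretized. These controls can be taken continuous, and since there are finitely many of them, they have a common bound and a common modulus of continuity. Thus nothing has to be truncated or smoothed uniformly over the ball. Each control is sampled, on each cell, at a point where its length is least, which keeps it admissible without any averaging.

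The ingredients have the following origins. That weak convergence of controls forces strong convergence of trajectories is classical for differential systems affine in the control; see \cite{bms} and \cite[Proposition 3.3]{tre}. Proposition \ref{p2} below adapts this argument to reprove the compactness theorem of \cite{hus7}. Reduction to finitely many controls by compactness is also a standard device, used for example in \cite[Lemma 2]{aya} for attainable sets under pointwise constraints. The finite family of controls, and the rounding of lengths downwards and of directions to a net, are taken from \cite{hhg}. The contribution here is the short route to the theorem.

The paper has the following plan. Section 2 lists the assumptions and proves two propositions on the trajectories. Section 3 contains the approximation theorem (Theorem \ref{main}) and its proof. Section 4 comments on the discretization parameters.

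\section{The System's Description}

Let $E\subset\mathbb{R}^k$ be a nonempty compact set, and let $\lambda>0$, $\rho>0$. The system under study is
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_E\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds,\qquad \xi\in E,
\end{equation}
with state $x\in\mathbb{R}^n$ and control $u\in\mathbb{R}^m$. The functions $f$ and $K_1$ take values in $\mathbb{R}^n$, and $K_2$ takes values in $\mathbb{R}^{n\times m}$. We write $|\cdot|$ for the Euclidean norm, $\mu$ for the Lebesgue measure, and $\|\cdot\|_2$ for the $L_2$ norm on $E$ or on $E\times E$. The admissible controls form the ball
\[
V_\rho=\{u\in L_2(E;\mathbb{R}^m):\ \|u\|_2\le\rho\}.
\]

The following conditions are assumed throughout. In the first three, the inequality is required for all $x,y\in\mathbb{R}^n$ whenever $\xi$, respectively $(\xi,s)$, lies outside a fixed null set.

\vspace{1mm}

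\textbf{2.A.} Each $f(\cdot,x)$ is measurable, $\|f(\cdot,0)\|_2<\infty$, and for some $\gamma_0\in L_\infty(E)$
\[
|f(\xi,x)-f(\xi,y)|\le\gamma_0(\xi)\,|x-y|.
\]

\textbf{2.B.} Each $K_1(\cdot,\cdot,x)$ is measurable, $\|K_1(\cdot,\cdot,0)\|_2<\infty$, and for some $\gamma_1\in L_2(E\times E)$
\[
|K_1(\xi,s,x)-K_1(\xi,s,y)|\le\gamma_1(\xi,s)\,|x-y|.
\]

\textbf{2.C.} Each $K_2(\cdot,\cdot,x)$ is measurable, $\omega:=\|K_2(\cdot,\cdot,0)\|_2<\infty$, and for some $\gamma_2\in L_\infty(E\times E)$
\[
|K_2(\xi,s,x)-K_2(\xi,s,y)|\le\gamma_2(\xi,s)\,|x-y|.
\]

\textbf{2.D.} With $\kappa_0=\|\gamma_0\|_\infty$, $\kappa_1=\|\gamma_1\|_2$ and $\kappa_2=\|\gamma_2\|_\infty$,
\[
L:=\kappa_0+\lambda\kappa_1+\lambda\rho\kappa_2\,\mu(E)^{1/2}<1.
\]

Conditions 2.A--2.C are those of \cite{hhg}. In place of 2.D, that paper assumes
\begin{equation}\label{old}
6\left[\kappa_0^2+\lambda^2\kappa_1^2+\lambda^2\rho^2\kappa_2^2\,\mu(E)\right]<1.
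\end{equation}
Since $(a+b+c)^2\le3(a^2+b^2+c^2)$, inequality \eqref{old} gives $L^2<1/2$, and so it implies 2.D.

A \emph{trajectory} generated by $u\in V_\rho$ is a function $x\in L_2(E;\mathbb{R}^n)$ for which \eqref{sys} holds at almost all (a.a.) $\xi\in E$. Let $\mathbb{Z}_\rho$ be the set of all trajectories, as $u$ runs over $V_\rho$. Put
\[
\beta=\frac{\|f(\cdot,0)\|_2+\lambda\mu(E)^{1/2}\|K_1(\cdot,\cdot,0)\|_2+\lambda\rho\omega}{1-L},
\qquad
C=1+\frac{\lambda\left(\omega+\kappa_2\beta\,\mu(E)^{1/2}\right)}{1-L}.
\]

For a square integrable kernel $G$ on $E\times E$ and a square integrable function $w$ on $E$, of matching dimensions, write $(Gw)(\xi)=\int_EG(\xi,s)w(s)\,ds$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|(Gw)(\xi)|\le\|G(\xi,\cdot)\|_2\,\|w\|_2\ \ \text{for a.a. }\xi\in E,
\qquad \|Gw\|_2\le\|G\|_2\,\|w\|_2 .
\end{equation}

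The first proposition is the contraction principle with a parameter.

\begin{proposition}\label{p1}
Each $u\in V_\rho$ generates exactly one trajectory $x_u$. The kernel $G_u(\xi,s)=K_2(\xi,s,x_u(s))$ is square integrable, and for all $u,v\in V_\rho$
\begin{equation}\label{key}
\|x_v-x_u\|_2\le\frac{\lambda}{1-L}\,\|G_u(v-u)\|_2\le C\,\|v-u\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
For $x\in L_2(E;\mathbb{R}^n)$ let $F_u(x)$ be the right-hand side of \eqref{sys}. The superpositions in it are measurable, because $f$, $K_1$, $K_2$ are continuous in the state and measurable in the other variables. By 2.B and 2.C, the integrand is Lipschitz in the state with coefficient $\gamma_1(\xi,s)+\kappa_2|u(s)|$, and the norm of this coefficient in $L_2(E\times E)$ is at most $\kappa_1+\rho\kappa_2\,\mu(E)^{1/2}$. Hence, by 2.A and \eqref{cs}, the integral converges for a.a. $\xi$, and
\[
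\|F_u(0)\|_2\le(1-L)\beta,\qquad \|F_u(x)-F_u(y)\|_2\le L\,\|x-y\|_2 .
\]
So $F_u$ is a contraction of $L_2(E;\mathbb{R}^n)$ and has a unique fixed point $x_u$. From $\|x_u\|_2\le L\|x_u\|_2+(1-L)\beta$ we get $\|x_u\|_2\le\beta$. As $|G_u(\xi,s)|\le|K_2(\xi,s,0)|+\kappa_2|x_u(s)|$, it follows that $\|G_u\|_2\le\omega+\kappa_2\beta\,\mu(E)^{1/2}$. With \eqref{cs}, this gives the second inequality in \eqref{key}.

Since the system is affine in the control, $F_v(x_u)=x_u+\lambda G_u(v-u)$. Therefore
\[
\|x_v-x_u\|_2\le\|F_v(x_v)-F_v(x_u)\|_2+\lambda\|G_u(v-u)\|_2
\le L\|x_v-x_u\|_2+\lambda\|G_u(v-u)\|_2,
\]
which gives the first inequality.
\end{proof}

The kernel in \eqref{key} does not depend on $v$. This is all that is needed for compactness.

\begin{proposition}\label{p2}
The set $\mathbb{Z}_\rho$ is compact in $L_2(E;\mathbb{R}^n)$.
\end{proposition}

\begin{proof}
Any sequence in $V_\rho$ has a subsequence $(u_j)$ converging weakly to some $u\in V_\rho$. For a.a. $\xi$ the rows of $G_u(\xi,\cdot)$ belong to $L_2(E;\mathbb{R}^m)$, so the functions $g_j=G_u(u_j-u)$ tend to zero almost everywhere. By \eqref{cs}, $|g_j(\xi)|^2\le4\rho^2\|G_u(\xi,\cdot)\|_2^2$, and this bound is integrable over $E$. Dominated convergence gives $\|g_j\|_2\to0$. By \eqref{key}, $x_{u_j}\to x_u\in\mathbb{Z}_\rho$.
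\end{proof}

The domain $E$ will be discretized as follows.

\begin{definition}
A finite $\Delta$-partition of $E$ is a family $\Gamma=\{E_1,\dots,E_N\}$ of pairwise disjoint measurable sets, each of diameter at most $\Delta$, whose union is $E$.
\end{definition}

One exists for every $\Delta>0$: intersect $E$ with the half-open cubes of a sufficiently fine grid. Empty cells play no role and are discarded.

\section{Approximation of the Set of Trajectories}

Take a finite $\Delta$-partition $\Gamma=\{E_1,\dots,E_N\}$ of $E$ and a uniform partition $\Lambda=\{0,\delta,2\delta,\dots,q\delta=\alpha\}$ of an interval $[0,\alpha]$. Let $S$ be the unit sphere of $\mathbb{R}^m$, and let $S_\sigma\subset S$ be a finite $\sigma$-net, so that every point of $S$ is within distance $\sigma$ of $S_\sigma$. As in \cite{hhg}, set
\[
V_\rho^{\alpha,\Gamma,\Lambda,\sigma}=\Big\{v:\ v=r_ib_i\ \text{on } E_i,\ \ r_i\in\Lambda,\ \ b_i\in S_\sigma\ \ (1\le i\le N),\ \ \sum_{i=1}^N\mu(E_i)r_i^2\le\rho^2\Big\}.
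\]
The sum equals $\|v\|_2^2$, so this is a finite subset of $V_\rho$. Its trajectories form a finite set $\mathbb{Z}_\rho^{\alpha,\Gamma,\Lambda,\sigma}\subset\mathbb{Z}_\rho$. Let $h_2$ denote the Hausdorff distance in $L_2(E;\mathbb{R}^n)$.

\begin{theorem}\label{main}
Assume 2.A--2.D. Let $\varepsilon>0$ and
\[
\eta=\frac{\varepsilon}{2C\left(2\mu(E)^{1/2}+\rho\right)} .
\]
There exist $\alpha_*(\varepsilon)>0$ and $\Delta_*(\varepsilon)>0$ such that, whenever $\alpha\ge\alpha_*(\varepsilon)$, $0<\Delta\le\Delta_*(\varepsilon)$, $0<\delta\le\eta$ and $0<\sigma\le\eta$,
\begin{equation}\label{haus}
h_2\left(\mathbb{Z}_\rho,\mathbb{Z}_\rho^{\alpha,\Gamma,\Lambda,\sigma}\right)\le\varepsilon
\end{equation}
for every finite $\Delta$-partition $\Gamma$ of $E$, every uniform partition $\Lambda$ of $[0,\alpha]$ with step $\delta$, and every finite $\sigma$-net $S_\sigma\subset S$.
\end{theorem}

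\begin{proof}
Continuous functions are dense in $L_2(E;\mathbb{R}^m)$. Those of norm less than $\rho$ are therefore dense in the open ball of radius $\rho$, and so in its closure $V_\rho$. By \eqref{key}, their trajectories are dense in $\mathbb{Z}_\rho$. By Proposition \ref{p2}, there is a finite set $W\subset V_\rho$ of continuous functions such that every trajectory lies within $\varepsilon/2$ of some $x_w$, $w\in W$. Since $E$ is compact and $W$ is finite, we can choose $\alpha_*(\varepsilon)>0$ and $\Delta_*(\varepsilon)>0$ so that for all $w\in W$ and $s,s'\in E$
\begin{equation}\label{choice}
|w(s)|\le\alpha_*(\varepsilon),\qquad |w(s)-w(s')|\le\eta\ \ \text{if}\ \ |s-s'|\le\Delta_*(\varepsilon).
\end{equation}

Let $\alpha$, $\Gamma$, $\Lambda$, $S_\sigma$ be as in the statement, and fix $w\in W$. For each $i$, let $s_i$ minimize $|w|$ on the compact set $\overline{E_i}\subset E$, and write $w(s_i)=a_ie_i$ with $a_i\in[0,\alpha]$ and $e_i\in S$. Let $r_i$ be the largest point of $\Lambda$ not exceeding $a_i$, and pick $b_i\in S_\sigma$ with $|e_i-b_i|\le\sigma$. Define $v=r_ib_i$ on $E_i$.

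For $s\in E_i$ we have $|v(s)|=r_i\le a_i\le|w(s)|$. Hence $\|v\|_2\le\rho$, that is, $v\in V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$. Moreover $|s-s_i|\le\Delta$, so \eqref{choice} gives
\[
|w(s)-v(s)|\le|w(s)-w(s_i)|+(a_i-r_i)+r_i|e_i-b_i|\le\eta+\delta+\sigma|w(s)| .
\]
Taking $L_2$ norms and applying \eqref{key}, we obtain
\[
\|x_w-x_v\|_2\le C\|w-v\|_2\le C\left(2\mu(E)^{1/2}+\rho\right)\eta=\frac{\varepsilon}{2}.
\]
Thus every point of $\mathbb{Z}_\rho$ lies within $\varepsilon$ of the subset $\mathbb{Z}_\rho^{\alpha,\Gamma,\Lambda,\sigma}$, which is \eqref{haus}.
\end{proof}

Theorem 3.1 of \cite{hhg} assumes 2.A--2.C and \eqref{old}. It asserts the existence of positive $\alpha_*(\varepsilon)$, $\Delta_*(\varepsilon)$, $\delta_*(\varepsilon)$, $\sigma_*(\varepsilon,\alpha_*(\varepsilon))$ such that the distance in \eqref{haus} is at most $(c_*+1)\varepsilon$ for $\alpha=\alpha_*$ and all $\Delta\le\Delta_*$, $\delta\le\delta_*$, $\sigma\le\sigma_*$, where $c_*\ge0$ is a constant of the system. Since \eqref{old} implies 2.D, that statement follows in full from Theorem \ref{main} with $\delta_*=\sigma_*=\eta$.

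\section{Conclusions}

Under Conditions 2.A--2.D, the internal approximation of the set of trajectories rests on the estimate \eqref{key} and one rounding. The argument also gives slightly more than \cite[Theorem 3.1]{hhg}. The smallness condition is relaxed to $L<1$, the same thresholds serve for every $\alpha\ge\alpha_*(\varepsilon)$, and the threshold for $\sigma$ is an explicit multiple of $\varepsilon$ that does not involve $\alpha_*(\varepsilon)$.

Here, as in \cite{hhg}, the numbers $\alpha_*(\varepsilon)$ and $\Delta_*(\varepsilon)$ come from compactness. They cannot be expressed through $\varepsilon$ and the constants of Section 2 alone. To see this, take $E=[0,1]$, $n=m=1$, $\lambda=\rho=1$, $f=K_1=0$ and $K_2(\xi,s,x)=\varphi(s)$ with $\|\varphi\|_2=1$. The constants are then the same for all $\varphi$, and $\mathbb{Z}_\rho$ consists of the constant functions with values in $[-1,1]$. If $\varphi$ is orthogonal to the indicators of all cells of a given $\Gamma$, the distance in \eqref{haus} equals $1$. If $\varphi$ equals $\tau^{-1/2}$ on $[0,\tau]$ and vanishes elsewhere, the distance is at least $1-\alpha\tau^{1/2}$, which for a given $\alpha$ tends to $1$ as $\tau\to0$. Explicit values of these two parameters therefore require further information about the kernels.

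\end{document}
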